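# A Short Proof of Logarithmic-Time Approximate Nearest Neighbor Searching in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $S$ be a set of $n$ points in $R^d$. Arya, Mount, Netanyahu, Silverman and Wu showed that $O(n\log n)$ preprocessing time and $O(n)$ space suffice to find a $(1+\epsilon)$-approximate nearest neighbor of any query point in $O(\log n)$ time, and approximations to its $k$ nearest neighbors in $O(k\log n)$ time. This holds in every Minkowski metric, with constants depending on $d$ and $\epsilon$. We give a short, self-contained proof. As in the original theorem, the algorithms are deterministic and use only arithmetic and comparisons on the coordinates, the preprocessing does not depend on $\epsilon$, and only the query time is exponential in $d$. The proof needs no aspect-ratio bounds, shrinking, shifted grids, point location or priority queues.

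## 1 Introduction.

Let $S$ be a set of $n\ge2$ distinct *data points* in $R^d$, and let $\mathrm{dist}$ be the Minkowski $L_m$ distance, where $m$ is a positive integer or $\infty$. For a query point $q$, write $\delta_j$ for the $j$-th smallest of the $n$ distances from $q$ to the data points. An answer to a *$(1+\epsilon)$-approximate $k$-nearest neighbor query* is a sequence of distinct data points $p_1,\dots,p_k$ such that

$$\mathrm{dist}(q,p_j)\le(1+\epsilon)\,\delta_j\qquad(1\le j\le k).$$

The case $k=1$ is the approximate nearest neighbor problem.

Our model is the real RAM with the four arithmetic operations and comparisons. Floors, logarithms and bit operations on coordinates are not available. We regard $m$ as a constant and, when it is finite, compare distances through their $m$-th powers.

The following is the theorem of Arya, Mount, Netanyahu, Silverman and Wu [1, 2], with the constants that our proof gives.

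**THEOREM 1.1.** *In $O(dn\log n)$ time and $O(dn)$ space, $S$ can be preprocessed so that, given any $q\in R^d$, $\epsilon>0$, $1\le k\le n$ and Minkowski metric, the $(1+\epsilon)$-approximate $k$-nearest neighbor query can be answered in $O(d(K+k)\log n)$ time, where*

$$K=\min\left\{\lceil1+4d/\epsilon\rceil^d,\ (6+11/\epsilon)^d\right\}.$$

*Both algorithms are deterministic, and the bounds hold in the worst case.*

As noted in [1], for $k=1$ and fixed $d$ and $\epsilon$ the space and query time are optimal for algebraic decision trees, since each data point is the only valid answer to a query placed on it.

The proof in [1] keeps boxes fat by mixing two operations, splitting and shrinking. It imposes a "stickiness" condition on inner boxes to obtain a packing bound. It then adds a centroid decomposition for point location, and walks between neighboring cells using a priority queue. The journal version [2] builds the balance into the decomposition, but retains fatness, stickiness and priority search. Duncan, Goodrich and Kobourov [12] obtain fatness and balance together by allowing oblique cuts. Structures for doubling metrics [11, 14] are more general and make the dependence on $\epsilon$ additive, but they are more involved, and their preprocessing bounds are exponential in the dimension.

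The shortest earlier arguments that we know sort the points along shifted Z-orders. Chan's deterministic method [8] uses a shifting lemma to find a constant-factor approximation, and refines it in a second phase. His later method [9] has a single phase, but bounds only the expected query time. Chan, Har-Peled and Jones [10] need only binary searches, but they fix $\epsilon$ in advance and store a number of orders exponential in $d$. All three operate on the bits of the coordinates, and so they do not give Theorem 1.1 in its model. See de Berg et al. [3] for a recent account of how much quadtree methods depend on such operations.

Our proof simplifies these arguments in the following ways.

- There is one geometric rule: bisect the longest side of the bounding box of the points. No step enforces a condition on the shape or position of a cell.
- Balancing uses only point counts and needs no geometric justification.
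- A query is a single pass down one tree. There is no preliminary approximation, and hence no shifting lemma.
- The same pass and the same counting argument handle every $k$.

Here is an outline. The bisection rule produces a tree of cells, which may be deep and whose cells may be very thin. We show that set differences of these cells nevertheless obey a packing bound, *whichever* differences are taken (Lemma 2.2). We are therefore free to arrange such differences into a tree of logarithmic height. A query descends this tree one level at a time, discarding the nodes that cannot improve the current answer by more than a factor of $1+\epsilon$. A node that might improve it must be both near $q$ and large, relative to the current distance. The packing bound limits the number of such nodes on each level, whatever that distance is.

Most of the ingredients are known. The split tree, Lemma 2.1 and the list technique of Section 2.5 are due to Callahan and Kosaraju [7]. Boxes with one hole, the role of a packing constraint and the pruning test come from [1, 2]. Closest in design are the structures of Callahan, Goodrich and Ramaiyer [6] and Bespamyatnikh [4], which search a balanced hierarchy built over a box decomposition. Our balancing combines heavy paths [18] with weighted medians [17]. Pruning level by level is familiar from point sets of bounded spread [13, 15]. Maneewongvatana and Mount [16] showed, for a tree without holes or a height guarantee, that packing does not require fatness.

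Our contribution is Lemma 2.2, which we have not seen stated in this generality, and the short route to the theorem that it allows. The only results used without proof are sorting and linear-time selection.

## 2 The Data Structure.

The data structure is a rooted tree, the *search tree*, with one leaf for each data point. Each node $v$ has a *representative* $p_v\in S$, a *region* $R_v\subseteq R^d$ and a nonnegative *size*. A set of nodes is *independent* if none of them is an ancestor of another. All boxes and cubes below are axis-parallel.

We first list the properties on which the query algorithms rely.

- (a) **Balance:** Each node has at most three children, and the height is at most $2\log_2n$.
- (b) **Inheritance:** A leaf is represented by its data point. An internal node has the same representative as one of its children.
- (c) **Enclosure:** The region $R_v$ contains all data points in the subtree of $v$, and it lies in a box whose longest side has length $\mathrm{size}(v)$.
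- (d) **Packing constraint:** Let $\rho,s>0$. An independent set has at most $\lceil1+4\rho/s\rceil^d$ nodes of size greater than $s$ whose regions meet a given closed cube of side $2\rho$.
- (e) **Distance evaluation:** The value $\mathrm{dist}(q,R_v)=\inf_{x\in R_v}\mathrm{dist}(q,x)$ can be computed in $O(d)$ time.

**2.1 Split tree.** The search tree is derived from a binary tree of boxes, called *cells*. The root cell is $R^d$. For a cell $C$, let $B(C)\subseteq C$ be the smallest closed box containing $S\cap C$, and let $\mathrm{size}(C)$ be the length of the longest side of $B(C)$.

A cell with one data point is a leaf. Any other cell $C$ is cut into two children by the hyperplane that perpendicularly bisects a longest side of $B(C)$. Points on the hyperplane belong to the upper child.

Both children contain data points, so this *split tree* has $n$ leaves and $2n-1$ cells. Any two cells are nested or disjoint. Sizes never increase along a path from the root, and leaves have size zero.

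**2.2 Decomposition properties.** Although a cell can be much longer in one direction than in another, each of its sides is long compared with the extent of its parent's data points.

**LEMMA 2.1.** (Width) *If $F$ is a child of $C$, then every side of $F$ has length at least $\mathrm{size}(C)/2$.*

*Proof.* We use induction on depth. In the direction that is cut, $F$ spans half of a longest side of $B(C)$. In each other direction it has the same side as $C$. That side is infinite if $C$ is the root. Otherwise its length is at least half the size of the parent of $C$, and hence at least $\mathrm{size}(C)/2$. $\square$

A *piece* is a difference $A\setminus H$, where $A$ is a cell and the *hole* $H$ is either empty or a cell properly contained in $A$. A piece is always given by the pair $(A,H)$, and its size is defined to be $\mathrm{size}(A)$.

**LEMMA 2.2.** (Packing) *Let $\rho,s>0$, and let $Q$ be a closed cube of side $2\rho$. In any family of pairwise disjoint pieces of size greater than $s$, at most $\lceil1+4\rho/s\rceil^d$ meet $Q$.*

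*Proof.* We may assume that the root has size greater than $s$, since otherwise the family is empty. Call a cell *terminal* if its size is at most $s$ and its parent's size exceeds $s$. Each path from the root to a leaf has exactly one terminal cell, so the terminal cells partition $R^d$. By Lemma 2.1 all their sides are longer than $s/2$.

Divide each side of $Q$ into $\lceil4\rho/s\rceil$ equal parts. This gives a grid with $\lceil1+4\rho/s\rceil^d$ vertices and spacing at most $s/2$. No side of a terminal cell fits between consecutive grid coordinates, so a terminal cell that meets $Q$ contains a grid vertex. Thus $Q$ is covered by at most $\lceil1+4\rho/s\rceil^d$ terminal cells. It remains to show that *no terminal cell meets two pieces of the family*.

Suppose that the terminal cell $F$ meets both $A\setminus H$ and $A'\setminus H'$. Since $F$ meets $A$ and has smaller size, it is a proper descendant of $A$. Since $F$ contains a point of the second piece, it does not lie inside $A\setminus H$, and so it meets $H$. Since $F$ contains a point of the first piece, it does not lie inside $H$. Cells are nested or disjoint, so $H\subset F$.

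The sibling of $F$ therefore lies in $A\setminus H$. By symmetry it also lies in $A'\setminus H'$, which contradicts the disjointness of the pieces. $\square$

The sibling argument takes the place of stickiness. It applies because every hole is itself a cell of the split tree.

**2.3 Balancing.** The *weight* of a set $X$ is $w(X)=|S\cap X|$. Name the children of a non-leaf cell $C$ as $C^-$ and $C^+$, so that $w(C^-)\le w(C^+)$. For a leaf cell put $C^-=C$ and $C^+=\emptyset$. The *chain* of a cell $A$ is the decreasing sequence $A,A^+,A^{++},\dots,\emptyset$.

Each node of the search tree is a piece $A\setminus H$ in which $H$ comes after $A$ in the chain of $A$. Such a piece contains $A^-$, so its weight is positive. The root is $R^d\setminus\emptyset$, and a node of weight one is a leaf.

Consider a node $A\setminus H$ of weight $W\ge2$. Let $C$ be the last member of the chain of $A$ for which $w(A\setminus C)\le W/2$. This condition holds for $A$ and fails from $H$ onward, so $C$ exists and precedes $H$. The children of the node are

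$$A\setminus C,\qquad C^-\setminus\emptyset,\qquad C^+\setminus H,$$

where the first is omitted if $C=A$ and the last is omitted if $C^+=H$. They have the required form, and they partition $A\setminus H$.

**LEMMA 2.3.** (Balance) *The search tree has height at most $2\log_2n$ and fewer than $3n$ nodes.*

*Proof.* By the choice of $C$ we have $w(A\setminus C)\le W/2<w(A\setminus C^+)$. Hence the two outer children have weight at most $W/2$. If $H=\emptyset$, the same is true of the middle child, because then

$$w(C^-)\le\max\{1,w(C)/2\}\le W/2.$$

A middle child always has an empty hole. It follows that every grandchild of a node of weight $W$ has weight at most $W/2$. An internal node at depth $t$ thus satisfies $2\le n/2^{\lfloor t/2\rfloor}$, which gives $t+1\le2\log_2n$.

There are $n$ leaves, so fewer than $n$ nodes have two or more children. An only child has the full weight of its parent and an empty hole, so it has two or more children itself. Hence fewer than $n$ nodes have exactly one child. $\square$

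This proves (a). For (b), let each internal node take the representative of its middle child. For a node $v=A\setminus H$, define

$$R_v=B(A)\setminus H,\qquad \mathrm{size}(v)=\mathrm{size}(A).$$

Property (c) is immediate. Independent nodes are disjoint pieces, and each region is a subset of its piece, so (d) follows from Lemma 2.2.

**2.4 Distance evaluation.** The distance from $q$ to a box is the $L_m$ norm of $(g_1,\dots,g_d)$, where $g_i$ is the distance from the $i$-th coordinate of $q$ to the $i$-th interval of the box. Compute this for $B(A)$ in $O(d)$ time. If $H=\emptyset$, we are done.

Otherwise, a point is outside $H$ exactly when one of its coordinates is below or above the corresponding interval of $H$. So $B(A)\setminus H$ is a union of at most $2d$ nonempty boxes, each obtained from $B(A)$ by restricting one interval. For each of them only one $g_i$ changes, and it does not decrease. The sum of $m$-th powers, or the maximum if $m=\infty$, can therefore be updated in constant time. Taking the least of these values proves (e).

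**2.5 Construction.** We build the split tree one chain at a time, so that each cut is paid for by its smaller side.

**LEMMA 2.4.** *Both trees can be built in $O(dn\log n)$ time and $O(dn)$ space.*

*Proof.* Sort $S$ by each coordinate. Our recursive procedure receives a cell $A$, with its data points threaded on $d$ sorted, doubly linked lists. It saves a copy of the lists and sets $C=A$. While $w(C)\ge2$, it does the following.

1. Read $B(C)$ from the ends of the lists, and determine the cut.
2. In the list for the coordinate being cut, step inward from the two ends alternately until one walk crosses the cut. The points that this walk has left behind form a side of minimum weight, which we take as $C^-$.
3. Label these points with $C^-$ and unlink them from all $d$ lists. Record the two children and their weights, and replace $C$ by $C^+$.

An iteration takes $O(d\,w(C^-))$ time, so the whole chain takes $O(d\,w(A))$. One pass through the saved lists now distributes the labeled points, producing the sorted lists of all the cells $C^-$ in $O(d\,w(A))$ time. Discard the saved lists and recurse on these cells.

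The cells $C^-$ are disjoint, and each has weight at most $w(A)/2$. The recursion therefore has $O(\log n)$ levels, each costing $O(dn)$. Calls that are waiting to run hold disjoint sets of points, so the space is $O(dn)$.

In the search tree, a node $A\setminus H$ of weight $W$ finds its cell $C$ by walking along the chain of $A$. Each step increases $w(A\setminus C)=w(A)-w(C)$, so the walk takes $O(W)$ time. This amounts to $O(n)$ per level and $O(n\log n)$ in all. Each node stores only pointers to $A$, $H$, its children and its representative. $\square$

## 3 Approximate Nearest Neighbor Queries.

We begin with $k=1$. The algorithm, given in Fig. 1, maintains an independent set $L$ of nodes. We call an iteration of its loop a *round*. By (a) there are at most $2\log_2n$ rounds, and since $n\ge2$ there is at least one.

```
Search(q, ε) {
  L = {root};
  while (L contains an internal node) {
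    replace each internal node of L by its children;
    u = a node of L whose representative is closest to q;
    r = dist(q, p_u);
    delete from L every v ≠ u with (1 + ε) dist(q, R_v) ≥ r;
  }
  return p_u;
}
```

Figure 1: The query algorithm.

The node $u$ is not deleted in its round, and by (b) its representative is still available in the next round. Hence $r$ never increases. Let $r^*$ be its final value, which is the distance from $q$ to the point returned.

Consider any data point $p$. If its leaf is in $L$ at the end, then $\mathrm{dist}(q,p)\ge r^*$. Otherwise $p$ is in the subtree of a node $v$ that was deleted in some round, and by (c),

$$(1+\epsilon)\,\mathrm{dist}(q,p)\ \ge\ (1+\epsilon)\,\mathrm{dist}(q,R_v)\ \ge\ r\ \ge\ r^*.\tag{1}$$

Thus $r^*\le(1+\epsilon)\delta_1$, and the answer is correct. To bound the running time we count the nodes that survive a round.

**LEMMA 3.1.** *For any $r$, an independent set contains at most $K$ nodes $v$ such that*

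$$(1+\epsilon)\,\mathrm{dist}(q,R_v)<r\le\mathrm{dist}(q,p_v).$$

*Proof.* We may assume that $r>0$. Put $\rho=r/(1+\epsilon)$. For each such node choose $x_v\in R_v$ with $\mathrm{dist}(q,x_v)<\rho$. This point lies in the cube of side $2\rho$ centered at $q$. By the triangle inequality,

$$\mathrm{dist}(x_v,p_v)>r-\rho=\epsilon\rho.$$

Both points lie in $R_v$, so by (c) their distance is at most $d\cdot\mathrm{size}(v)$. Hence $\mathrm{size}(v)>\epsilon\rho/d$, and (d) bounds the number of nodes by $\lceil1+4d/\epsilon\rceil^d$.

This suffices for fixed $d$. The other term in $K$, which is better for large $d$, comes from counting by volume. Put $\lambda=d^{1/m}$, with $\lambda=1$ if $m=\infty$. Then $\mathrm{dist}(x_v,p_v)\le\lambda\cdot\mathrm{size}(v)$, so the sizes exceed $s=\epsilon\rho/\lambda$. By the proof of Lemma 2.2, the points $x_v$ lie in distinct terminal cells. They therefore lie in closed cubes of side $s/2$ with disjoint interiors.

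These cubes have diameter $\epsilon\rho/2$, so they are within distance $(1+\epsilon/2)\rho$ of $q$. By Hölder's inequality they lie in an $L_1$ ball of radius $t=(d/\lambda)(1+\epsilon/2)\rho$, whose volume is $(2t)^d/d!\le(2et/d)^d$. Dividing by $(s/2)^d$ shows that there are at most $(2e+4e/\epsilon)^d\le(6+11/\epsilon)^d$ of them. $\square$

Every node other than $u$ that survives a round satisfies the inequalities of the lemma. So each round begins with at most $K+1$ nodes and examines at most $3(K+1)$. By (e) each of these costs $O(d)$ time, and the query takes $O(dK\log n)$ time.

## 4 Approximate $k$-Nearest Neighbors.

For general $k$ we protect $k$ nodes from deletion in each round. After the internal nodes of $L$ have been replaced by their children, the round continues as follows.

- If $|L|<k$, delete nothing.
- Otherwise, mark the $k$ nodes whose representatives are closest to $q$, breaking ties arbitrarily, and let $r$ be the largest of these $k$ distances. Delete every unmarked node $v$ with $(1+\epsilon)\,\mathrm{dist}(q,R_v)\ge r$.

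Marks are chosen afresh in each round. At the end, report the representatives $p_1,\dots,p_k$ of the nodes marked last, in order of distance from $q$.

Once $L$ has $k$ nodes, it never has fewer. This happens by the last round, since otherwise nothing would be deleted and $L$ would end with all $n\ge k$ leaves. The reported points are thus the data points of $k$ distinct leaves.

By (b), the $k$ marked representatives remain available in the next round, so again $r$ never increases. Its final value is $r^*=\mathrm{dist}(q,p_k)$, and (1) holds for every data point whose leaf is not in $L$ at the end.

Fix $j\le k$, and choose $j$ data points within distance $\delta_j$ of $q$. If all their leaves are in $L$ at the end, then $\mathrm{dist}(q,p_j)\le\delta_j$. Otherwise one of them, say $p$, satisfies (1), and

$$\mathrm{dist}(q,p_j)\le r^*\le(1+\epsilon)\,\mathrm{dist}(q,p)\le(1+\epsilon)\,\delta_j.$$

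In both cases the answer is correct.

Lemma 3.1 applies to the unmarked survivors of a round that marks nodes, so no round examines more than $3(K+k)$ nodes. The $k$ smallest of $N$ numbers can be selected deterministically in $O(N)$ time using comparisons [5]. A round therefore takes $O(d(K+k))$ time. The final sort takes $O(k\log k)$ time, and the total is $O(d(K+k)\log n)$. Together with Lemma 2.4, this proves Theorem 1.1. $\square$

## References

[1] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Wu. An optimal algorithm for approximate nearest neighbor searching. In *Proc. 5th ACM-SIAM Sympos. Discrete Algorithms*, pages 573–582, 1994.

[2] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 45(6):891–923, 1998.

[3] S. de Berg, J. Conradi, I. van der Hoog, and E. Rotenberg. Dynamic quadtrees and the Real-RAM. arXiv:2611.41285, 2026.

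[4] S. N. Bespamyatnikh. Dynamic algorithms for approximate neighbor searching. In *Proc. 8th Canad. Conf. Comput. Geom.*, 1996.

[5] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. System Sci.*, 7(4):448–461, 1973.

[6] P. Callahan, M. T. Goodrich, and K. Ramaiyer. Topology B-trees and their applications. In *Proc. 4th Workshop Algorithms Data Struct.*, pages 381–392, 1995.

[7] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42(1):67–90, 1995.

[8] T. M. Chan. Closest-point problems simplified on the RAM. In *Proc. 13th ACM-SIAM Sympos. Discrete Algorithms*, pages 472–473, 2002.

[9] T. M. Chan. A minimalist's implementation of an approximate nearest neighbor algorithm in fixed dimensions. Manuscript, 2006.

[10] T. M. Chan, S. Har-Peled, and M. Jones. On locality-sensitive orderings and their applications. *SIAM J. Comput.*, 49(3):583–600, 2020.

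[11] R. Cole and L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. In *Proc. 38th ACM Sympos. Theory Comput.*, pages 574–583, 2006.

[12] C. A. Duncan, M. T. Goodrich, and S. Kobourov. Balanced aspect ratio trees: Combining the advantages of $k$-$d$ trees and octrees. *J. Algorithms*, 38(1):303–333, 2001.

[13] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[14] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.

[15] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *Proc. 15th ACM-SIAM Sympos. Discrete Algorithms*, pages 798–807, 2004.

[16] S. Maneewongvatana and D. M. Mount. It's okay to be skinny, if your friends are fat. In *4th Annual CGC Workshop on Computational Geometry*, 1999.

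[17] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5:287–295, 1975.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26(3):362–391, 1983.
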